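# The Work Cost of a Channel with Memory Is Its Assisted Work Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless channel has a single thermodynamic value: the work needed to run it equals the work it can yield. We find the form this law takes for the channels with memory that describe environments in percept–action loops. The work cost of an environment equals the largest amount by which it can raise the work capacity of a second channel, and that channel can be chosen to yield no work on its own. The identity holds for every finite-state environment that can be returned to its initial condition, and for every one with positive transition probabilities. Its proof uses a coding theorem valid for all finite-state environments: finite-memory agents approach the best rate attainable with unlimited memory and a known horizon. The gap between cost and capacity is thus exactly the largest violation of subadditivity, a property previously stated as a theorem. The violation can be nearly maximal: two environments of zero work capacity can yield, in cascade, almost all the work their alphabet allows.

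## I. Introduction

An agent that exchanges actions and percepts with an environment can extract work from the exchange. Fiderer, Barth, Smith and Briegel [1] called the best achievable rate the *work capacity* of the environment. The environment is itself a physical process, so it also has a *work cost*.

For memoryless channels, cost and capacity coincide [2,3]. The same is true when actions have no effect on percepts, the setting of pattern generators and extractors [4]. When memory and feedback are both present, the relation between them is posed as an open problem in [1], and for quantum combs in [5]. Thompson et al. [6] showed that responding online can force extra dissipation, for independent inputs and memories that are functions of the past. Such dissipation suggests that part of the cost may buy nothing useful. This leads to our question:

What is the work spent on a channel with memory worth, and how much of it can be recovered?

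We show that all of it can be recovered, with the assistance of a second channel from which no agent could otherwise extract work. No assistance recovers more. In the language of Winter and Yang [7], work cost is the *potential* version of work capacity.

This also determines when work capacity is subadditive under cascades. Theorem 1(iii) of [1] states that it always is. We give a counterexample in which both capacities vanish, a classical thermodynamic analogue of the superactivation of quantum capacity [8].

Section II defines capacity and cost. Section III gives the coding theorem and Section IV the main result. Section V presents the counterexample, and Section VI discusses consequences. The general theorems are proved in the Supplemental Material.

## II. Framework

We use the model and the isothermal assumptions of [1]. Logarithms are binary and work is measured in units of $k_BT\ln2$. Actions and percepts share a finite alphabet $\mathcal A$, and $L=\log|\mathcal A|$.

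An *environment model* has a finite set $\mathcal Z$ of hidden states, an initial law $p_{Z_0}$ and a kernel $\phi(s,z'|a,z)$. An *environment* is the input–output behavior of such a model. An *agent model* has a finite memory, an initial law for $(M_0,A_0)$ and a kernel $\theta(a',m'|s,m)$. The agent knows its previous action only to the extent that it has kept a record.

**Definition 1** (work capacity [1]). The work extracted in $n$ rounds is
$$W_n=\sum_{t=0}^{n-1}\big[H(A_t|M_t)-H(S_t|M_t)\big].$$
The work rate is $W=\lim_n W_n/n$. The *work capacity* $C(\mathtt{env})$ is its supremum over agent models. We call $\mathtt{env}$ *passive* if $C(\mathtt{env})=0$.

Uniformly random actions never lose work, so $C\ge0$.

To define cost we must allow every mechanism that produces the given behavior. An $n$-round *implementation* has finite memories $Y_0,\dots,Y_n$, a law for $Y_0$, and time-dependent kernels $(A_t,Y_t)\to(S_t,Y_{t+1})$. Its channel is $\mu(\tau)=\mu(s_{0:n}|a_{0:n})$, where $\tau=(a_0,s_0,\dots,a_{n-1},s_{n-1})$ is the *transcript*. It is *exact* for $\mathtt{env}$ if $\mu$ agrees with the first $n$ rounds of $\mathtt{env}$.

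Whatever supplies the actions affects the implementation only through its *policy* $\eta(\tau)=\prod_t\eta(a_t|a_{0:t},s_{0:t})$. The transcript has law $\mu\eta$. The Landauer cost of all steps, including preparing $Y_0$ and erasing $Y_n$, is
$$\begin{aligned}\operatorname{cost}(\mathtt{imp},\eta)&=\sum_{t=0}^{n-1}\big[H(A_tY_t)-H(S_tY_{t+1})\big]+H(Y_n)-H(Y_0)\\&=\sum_{t=0}^{n-1}\big[H(A_t|Y_t)-H(S_t|Y_{t+1})\big].\end{aligned}\tag{1}$$

**Definition 2** (work cost). Let
$$K_n(\mathtt{env})=\inf_{\mathtt{imp}\text{ exact}}\ \max_\eta\ \operatorname{cost}(\mathtt{imp},\eta).$$
The *work cost* is $K(\mathtt{env})=\limsup_nK_n(\mathtt{env})/n$.

Every cost lies in $[-nL,nL]$, and the uniform policy shows that $K_n\ge0$.

## III. Finite-Memory Agents

An *$n$-round agent* may use time-dependent kernels and any finite amount of memory. Let $C_n(\mathtt{env})$ be the supremum of $W_n$ over these agents.

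**Theorem 1.** *For every environment, $C(\mathtt{env})=\lim_nC_n(\mathtt{env})/n$.*

This justifies the finite-memory assumption of [1], with no mixing hypothesis. The difficulty is that an $n$-round agent can tolerate a small risk of permanently spoiling its environment, whereas a finite-memory agent repeats its risks forever.

The proof, in Section B, extracts blocks of nearly stationary behavior from long optimal runs and then removes their rare failures. The idea of restarting a strategy according to the set of possible hidden states is due to Chatterjee, Saona and Ziliotto [9], who treated partially observable Markov decision processes. Their theorem does not apply here, because the reward is nonlinear and depends on what the agent remembers. Belief-state methods for work extraction, such as [10], concern sources that the agent cannot influence.

## IV. Assisted Work Capacity of Channels

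Let $\mathtt{id}_{\mathcal B}$ be the identity channel on a finite *bypass* alphabet. Then $C(\mathtt{env}\otimes\mathtt{id}_{\mathcal B})=C(\mathtt{env})$, because the bypass can be counted as agent memory.

**Definition 3.** A *helper* is an environment $\mathtt h$ with alphabet $\mathcal A\times\mathcal B$, for some $\mathcal B$. Write
$$\mathtt h\star\mathtt{env}=\mathtt h\circ(\mathtt{env}\otimes\mathtt{id}_{\mathcal B})$$
for the cascade in which each action passes through $\mathtt{env}$ and then through $\mathtt h$. The *assisted work capacity* is
$$C^{\rm ast}(\mathtt{env})=\sup_{\mathtt h}\big[C(\mathtt h\star\mathtt{env})-C(\mathtt h)\big].$$

A *routine* is a finite-memory agent that plays at least one round and has a halting state.

**Definition 4.** An environment is *restorable* if it has a model with the following property. For every $\varepsilon>0$ and every possible finite transcript $\tau$, some routine, started from any hidden state that can follow $\tau$, halts almost surely and leaves the hidden state with a law $p$ satisfying $(1-\varepsilon)p\le p_{Z_0}$.

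The following environments are restorable:

- Those with a reset action.
- Irreducible models started in their steady state under uniformly random actions. The routine acts randomly for a long, geometrically distributed time.
- Irreducible models with a definite initial state whose next state is a function of $(z,a,s)$. The routine tracks the state and acts randomly until it returns.

**Theorem 2.**

*(i) Every environment satisfies $C^{\rm ast}(\mathtt{env})\le\liminf_nK_n(\mathtt{env})/n$.*

*(ii) If $\mathtt{env}$ is restorable, then $K_n/n$ converges and*
$$K(\mathtt{env})=C^{\rm ast}(\mathtt{env})=\sup_{\mathtt h\text{ passive}}C(\mathtt h\star\mathtt{env}).\tag{2}$$

See Section C for the proof. For (i), an agent facing the helper alone can build its own copy of $\mathtt{env}$ and pay the cost.

For (ii), the helper examines its partner. It issues actions, records the responses and pays out work according to the transcript. Cost is a convex function of the channel, and we choose the payment to be a supporting hyperplane near $\mathtt{env}$. Every behavior then earns at most what it costs, so the helper is passive. An agent with access to $\mathtt{env}$ lets it answer and keeps the payment.

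This use of convexity has precedents in proper scoring rules [11], entanglement activation [12] and Shor's channel extension [13], the last recently applied to potential classical capacity [14].

Definition 2 lets the implementation grow with the horizon. For an open, dense set of models of full measure, a single finite-state machine comes arbitrarily close to the optimum.

**Theorem 3.** *Suppose $\mathtt{env}$ has a model with all transition probabilities positive and any initial law. Then (2) holds, and*
$$K(\mathtt{env})=\inf_{\text{models of }\mathtt{env}}\ \sup_{\text{agent models}}\ \lim_n\frac1n\sum_{t<n}\big[H(A_tZ_t)-H(S_tZ_{t+1})\big].\tag{3}$$

See Section D for the proof.

**Corollary 1.** *For the environments of Theorems 2(ii) and 3,*
$$K(\mathtt{env})-C(\mathtt{env})=\sup_{\mathtt h}\big[C(\mathtt h\star\mathtt{env})-C(\mathtt h)-C(\mathtt{env})\big].$$
*Hence cost equals capacity if and only if subadditivity holds with every helper.*

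Some hypothesis is needed in (2). Consider the channel on $\{0,1,?\}$ that is the identity, except that the first "?" is answered with the preceding bit (or 0 if there is none). Under uniformly random bits, an exact implementation must retain each output, so $K_n\ge n-1$.

For a fixed helper and agent, however, the probability that a first "?" occurs after round $T$ tends to zero. By continuity of conditional entropy, the work rate barely changes if the channel becomes the identity after round $T$. That channel has zero cost. Theorem 2(i) therefore gives $C^{\rm ast}=0$, although $K\ge1$.

## V. Example

**Theorem 4.** *For every $N\ge3$ there are passive environments $\mathtt{env}_1,\mathtt{env}_2$ on a common alphabet, with $L=N+\log N+2$, such that*
$$C(\mathtt{env}_2\circ\mathtt{env}_1)\ge N-2.$$

No bypass is needed, and $(N-2)/L\to1$.

### A. Environments

A letter is a tuple $(y,j,x,b)$, with $y\in\{0,1\}^N$, $j\in\{1,\dots,N\}$ and bits $x,b$. Both environments start with $y_{-1}=0^N$, and $x_{-1}=0$.

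The first environment acts as
$$(y_t,j_t,x_t,b_t)\mapsto(y_t,j_t,x'_t,b_t\oplus c_t),\qquad c_t=x_{t-1}\oplus y_{t-1}(j_t),$$
where $x'_t$ is a fresh uniform bit. It answers one masked query about the previous string, much like a random-access box [15].

The second environment emits $0^N$, a uniform query $q_t$ and two uniform bits. In the next round it checks that the last bit of its input equals $y_t(q_t)$. After a failed check it is *dead* and emits uniform letters forever.

### B. Agent models

*The first environment is passive.* For any agent, the chain rule gives
$$H(A_t|M_t)+H(c_t|A_tM_t)\le\big[H(S_t|M_t)-1\big]+H(x_t|S_tM_t)+1.$$
Given $S_t$ and $A_{t+1}$, the bits $c_{t+1}$ and $x_t$ determine each other. Since $(A_{t+1},M_{t+1})$ is generated from $(S_t,M_t)$,
$$H(c_{t+1}|A_{t+1}M_{t+1})\ge H(x_t|S_tM_t).$$
Summing over $t$ gives $W_n\le1$.

*The second environment is passive.* By Lemma A1 it suffices to consider a stationary loop on one recurrent class. A dead environment yields no work, so suppose that no check fails. Then $M_t$ determines $y_t$. Indeed, if two strings occurred with the same memory, a query on which they differ would cause a failure with positive probability. Hence $H(A_t|M_t)\le\log N+2=H(S_t|M_t)$.

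*The cascade is not passive.* A memoryless agent sends $(y_t,q_{t-1},0,0)$ with $y_t$ fresh and uniform. The first environment then passes every check, and
$$W=(N+\log N)-(\log N+2)=N-2.\qquad\square$$

The proof of subadditivity in [1] fails where each of two partial sums is bounded by the capacity of one channel. That step treats the other channel as part of the agent, but does not condition the entropies on its hidden state. Theorem 2(i) supplies a valid replacement:
$$C(\mathtt{env}_2\circ\mathtt{env}_1)\le K(\mathtt{env}_1)+C(\mathtt{env}_2).$$
For memoryless invariant $\mathtt{env}_1$ this is the original inequality.

## VI. Discussion and Future Directions

Work capacity measures what an environment yields in isolation. Work cost measures what it yields in its best context. The example shows why these differ: an environment can remember on an agent's behalf, which spares the agent the price of remembering. Theorem 2 says that every such service has a context in which it is worth its full cost.

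A passive helper need not be free to run, so there is no conflict with the second law. It holds work that no agent can release unaided.

- **Size of the helper.** Our construction does not control the number of helper states or the bypass size. The example shows that a bypass is sometimes unnecessary.
- **Finite-state cost.** We have not proved (3) for all restorable environments.
- **Quantum environments.** Our proofs are classical. An extension to quantum combs would need a substitute for the support argument of Lemma A2.

---

# Supplemental Material

## A. Background and two lemmas

We use three standard facts.

- **Continuity** [16]. If two laws of $(X,M)$ are within $\delta$ in total variation, their values of $H(X|M)$ differ by at most $2\delta\log|\mathcal X|+(1+\delta)h_2(\frac\delta{1+\delta})$, where $h_2$ is the binary entropy. The size of $M$ does not enter.
- **Convexity.** For a stochastic matrix $\Theta$, the function $p\mapsto H(\Theta p)-H(p)$ is convex. This is data processing applied to the label of a mixture.
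- **Minimax** [17]. For a convex family of continuous concave functions on a compact convex set, $\inf_f\max_xf(x)=\max_x\inf_ff(x)$.

**Lemma A1.** *Suppose an agent model has work rate $W$ against an environment model. Then there are an agent model and a stationary law of the chain $(M_t,A_t,Z_t)$, supported on one recurrent class, for which $H(A_t|M_t)-H(S_t|M_t)\ge W$.*

*Proof.* The laws of a finite Markov chain converge along residue classes modulo some $d$. Add a counter modulo $d$ to the memory. The Cesàro limit of the laws is stationary, and its conditional entropy difference equals $W$.

In any stationary law this difference is $H(\Theta p)-H(p)$, where $p$ is the law of $(M_t,S_t)$ and $\Theta$ is the agent's kernel. By convexity, some extremal stationary law does at least as well. $\square$

**Lemma A2** (removing rare failures). *Fix an $n$-round environment with finite, possibly time-dependent alphabets and kernels. Let agents emit a final action $A_n$, and fix a set $F$ of pairs $(a_n,z_n)$. Suppose $P((A_n,Z_n)\in F)\to0$ along a sequence of agents with arbitrary finite memories. Then all but finitely many can be modified so that this probability is zero, while the joint law of all variables changes by $o(1)$ in total variation.*

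*Proof.* Let $\beta$ be the smallest positive entry of the environment's initial law and kernels. By backward induction we construct sets $G_t(m)$ with
$$\delta_t:=P\big((A_t,Z_t)\notin G_t(M_t)\big)\to0.$$
Start with $G_n(m)=F^c$. Given $G_{t+1}$, choose $\alpha>0$ with $\alpha\to0$ and $\delta_{t+1}/\alpha\to0$ along the sequence.

Call $(a,z)$ *likely* for $m$ if $P(A_t=a,Z_t=z|M_t=m)\ge\alpha$. Memories of probability zero have no likely pairs. Let $D(m,s)$ be the set of $z'$ with $\phi_t(s,z'|a,z)>0$ for some likely pair. Call a move $(m,s)\to(m',a')$ *safe* if $\{a'\}\times D(m,s)\subseteq G_{t+1}(m')$.

Each unsafe move has a witness $z'\in D(m,s)$, and $P(S_t=s,Z_{t+1}=z'|M_t=m)\ge\alpha\beta$. Therefore
$$\sum_{m,s}P(M_t=m)\,\theta_t(\text{unsafe}\,|\,s,m)\le\frac{\delta_{t+1}}{\alpha\beta}.\tag{A1}$$
Let $G_t(m)$ be the set of likely pairs if a safe move from $(m,s)$ exists for every $s$, and let it be empty otherwise. By (A1),
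$$\delta_t\le\alpha|\mathcal A_t||\mathcal Z_t|+\frac{\delta_{t+1}}{\alpha\beta}\to0.$$

Call an initial choice $(m,a)$ safe if $\{a\}\times\operatorname{supp}p_{Z_0}\subseteq G_0(m)$. Unsafe initial choices have probability at most $\delta_0/\beta$, so a safe one eventually exists.

Now replace every unsafe choice or move by a safe one whenever possible. By forward induction, $(A_t,Z_t)\in G_t(M_t)$ with probability one, so the modified agent never fails. The two runs can be coupled until the first unsafe choice or move, which has probability $o(1)$ by (A1). $\square$

## B. Finite-memory agents: proof of Theorem 1

Clearly $C\le\liminf_NC_N/N$. Put $v=\limsup_NC_N/N$ and fix $\varepsilon>0$.

### B.1 A nearly stationary run

Take $N$-round agents with $W_N/N\to v$ along a subsequence. Store the round number in memory, and continue each agent arbitrarily after round $N$. With $p$ the law of the run, set
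$$\rho_t=\log\frac{p(S_t|M_t)}{p(A_t|M_t)},\qquad\bar\rho_{u,n}=\frac1n\sum_{t=u}^{u+n-1}\rho_t.$$
Then $E\rho_t$ is the work in round $t$, and $E\rho_t^2$ is bounded in terms of $|\mathcal A|$ alone.

Let $T$ be independent and uniform on $\{0,\dots,N-1\}$. Along a further subsequence, $(\rho_{T+t})_{t\ge0}$ converges in law to a stationary sequence with mean $v$. By the mean ergodic theorem, its averages over $n$ consecutive terms lie within some $e_n\to0$, in $L^1$, of a common limit. By uniform integrability, for each $i$ we can choose $N=N(i)$ such that $E\bar\rho_{T,i}\ge v-1/i$ and
$$E|\bar\rho_{T+u,n}-\bar\rho_{T,i}|\le e_n+e_i+1/i\qquad(u\le2i,\ n\le i).$$
From now on $o(1)$ refers to $i\to\infty$.

Define the *label* $J$ as the largest element of $\{0,\varepsilon,\dots,\Gamma\varepsilon\}$ not exceeding $\max(\bar\rho_{T,i},0)$. By the second-moment bound, a large fixed $\Gamma$ gives $EJ\ge v-2\varepsilon-o(1)$.

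Let $U$ be independent and uniform on $\{i,\dots,2i-1\}$. Include $T,U$ in the memory and rename round $T+U$ as round $0$. This leaves the conditional probabilities in $\rho_t$ unchanged. Call the resulting law $P$. The label depends only on the agent's variables before round $0$, and for fixed $n$,
$$E\big[(J-\bar\rho_{0,n})^+\,1_{J>0}\big]\le e_n+o(1).\tag{B1}$$

### B.2 Types

Write $X_t=(M_t,A_t)$ and $b_t=P(Z_t=\cdot\,|X_t,J)$. Because $U$ is uniform and independent, the laws of $(J,b_0)$ and $(J,b_n)$ differ by at most $n/i$. Pass to a subsequence on which they converge weakly to a law $\lambda$.

Call $(j,G)$ a *type* if $\lambda(J=j,\ \operatorname{supp}b=G)>0$. Let $G_t$ maximize $b_t(G)$ among the types $(J,G)$, with $G_t=\emptyset$ if there are none. The function $1-\max_Gb(G)$ is continuous and vanishes $\lambda$-almost everywhere. Hence, for fixed $t$,
$$P(Z_t\notin G_t)=o(1).\tag{B2}$$
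There are finitely many types. By weak convergence on open sets, there is $c>0$ such that, for each type and all large $i$, the event
$$\mathcal E_{j,G}=\{J=j,\ b_0(z)>c\text{ for all }z\in G\}$$
has probability greater than $c$. Fix $n$ with $c^{-2}e_n+\frac1n\log\frac1c<\varepsilon$.

### B.3 Blocks

For a type $(j,G)$ with $j>0$, define a block agent. It draws $X_0$ from $P(\cdot|\mathcal E_{j,G})$, runs $n$ rounds with the original kernels, and reports $G_n$, computed with $J=j$.

Start the environment independently, in any law supported on $G$, and call the resulting law $\tilde P$. Then
$$\tilde P(X_0=x,Z_0=z)\le c^{-2}P(X_0=x,Z_0=z,J=j).$$
Both sides evolve under the same kernels, so this inequality extends to paths. By (B1) and (B2),
$$\tilde E\bar\rho_{0,n}\ge j-c^{-2}e_n-o(1),\qquad\tilde P(Z_n\notin G_n)=o(1).$$

Expanding the relative entropies gives the mismatch identity (compare [18])
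$$\tilde H(A_t|M_t)-\tilde H(S_t|M_t)=\tilde E\rho_t-D(\tilde P_{X_t}\|P_{X_t})+D(\tilde P_{M_tS_t}\|P_{M_tS_t}).$$
By data processing, the last term is at least $D(\tilde P_{X_{t+1}}\|P_{X_{t+1}})$. Also $D(\tilde P_{X_0}\|P_{X_0})\le\log(1/c)$. Summing over $t$, the block extracts at least $n(j-\varepsilon)-o(1)$.

Apply Lemma A2 with $Z_0$ uniform on $G$. The final action is the reported set, ranging over the $G'$ for which $(j,G')$ is a type, and failure means $Z_n\notin G'$. For any other initial law on $G$, the modification changes the joint law by at most $|\mathcal Z|$ times as much.

By continuity, for large $i$ we obtain a block agent with two properties, valid for every initial law on $G$. It extracts at least $n(j-2\varepsilon)$, and it surely reports a type with label $j$ whose set contains the final hidden state.

### B.4 The agent model

Run the $i$th agent for $T+U$ rounds, record everything, and compute $(J,G_0)$. If $J=0$ or $G_0$ is empty, act uniformly at random from then on. Otherwise run blocks forever, each for the type reported by its predecessor. Keep only the current type, the position in the block and the block agent's memory. This is a time-homogeneous agent with finite memory.

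By (B2) and continuity, conditioning on $Z_0\in G_0$ changes the work of every round by $o(1)$, uniformly in time. Under this conditioning, every block starts in its prescribed set and the label never changes. The memory identifies the type and starting time of the current block, so the total work is the probability-weighted sum of the works of the blocks, up to a bounded term. The rate is therefore at least
$$EJ-2\varepsilon-o(1)\ge v-4\varepsilon-o(1).\qquad\square$$

## C. Assisted work capacity: proof of Theorem 2

### C.1 The upper bound

**Lemma C1.** *For every agent interacting with $\mathtt h\star\mathtt{env}$ and every exact implementation of $\mathtt{env}$,*
$$W_n\le C_n(\mathtt h)+\operatorname{cost}(\mathtt{imp},\eta),$$
*where $\eta$ is the policy formed by the agent and the helper.*

*Proof.* Let $B_t$ be the bypass input and $O_t$ the helper's output. Put $U_t=(M_t,A_t,B_t)$ and $V_t=(M_t,O_t)$. The agent's work in round $t$ is $w_t=H(U_t)-H(V_t)$.

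Agent and implementation together form an $n$-round agent for $\mathtt h$, with memory $(M_t,Y_{t+1})$. Its work in round $t$ is
$$w'_t=H(M_tS_tB_t|Y_{t+1})-H(V_t|Y_{t+1}).$$
Data processing gives $H(M_tB_t|S_tY_{t+1})\ge H(M_tB_t|A_tY_t)$. Hence
$$\begin{aligned}w'_t+H(A_t|Y_t)-H(S_t|Y_{t+1})&\ge H(U_t|Y_t)-H(V_t|Y_{t+1})\\&=w_t-I[U_t;Y_t]+I[V_t;Y_{t+1}].\end{aligned}$$
Sum over $t$, using $I[U_0;Y_0]=0$ and $I[U_{t+1};Y_{t+1}]\le I[V_t;Y_{t+1}]$. $\square$

Thus $W_n\le C_n(\mathtt h)+K_n(\mathtt{env})$. Dividing by $n$ and applying Theorem 1 to $\mathtt h$ proves part (i).

### C.2 Pricing transcripts

For a causal $n$-round channel $\mu$, let $\kappa(\mu,\eta)$ be the infimum of (1) over its implementations. Implementations can be mixed by drawing a label at the start and keeping it in memory. This averages both their channels and their costs. In particular, $\kappa$ is convex in $\mu$.

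**Lemma C2.** *Let $\nu$ be the first $n$ rounds of $\mathtt{env}$.*

*(i) Some strictly positive policy $\eta$ satisfies $\kappa(\nu,\eta)\ge K_n-1$.*

*(ii) For every strictly positive $\eta$ and every causal channel $\bar\nu$, there is a real function $R(\tau)$ such that*
$$E_{\mu\eta}R\le\kappa(\mu,\eta)\ \text{ for all causal }\mu,\qquad E_{\bar\nu\eta}R\ge\kappa(\bar\nu,\eta)-1.$$

*Proof.* (i) The vectors $(\eta(\tau))_\tau$ form a compact convex set, and the joint law of transcript and memories is linear in $\eta$. By the first line of (1) and the convexity fact, each cost is continuous and concave in $\eta$. Mixing shows that these functions form a convex family, so minimax gives $K_n=\max_\eta\kappa(\nu,\eta)$. Since $\kappa(\nu,\cdot)$ is concave and bounded, a small admixture of the uniform policy loses less than one unit.

(ii) We first show that $\kappa(\cdot,\eta)$ is lower semicontinuous. Let $\mu_i\to\mu$, and choose implementations with costs $k_i=\kappa(\mu_i,\eta)+o(1)$.

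Apply Lemma A2 with the roles exchanged. The implementation is the agent, with a dummy first action. The environment is the policy $\eta$, which records the transcript. Failure means $\mu(\tau)=0$. Since $\eta>0$, the modified channels have support inside that of $\mu$ and still converge to it. By continuity, their costs change by $o(1)$.

For any $\delta>0$ and large $i$, we then have $\mu-(1-\delta)\mu_i\ge0$. Causality and normalization are linear conditions, so this difference is $\delta$ times a causal channel. Mixing gives
$$\kappa(\mu,\eta)\le(1-\delta)k_i+\delta nL+o(1),$$
which proves lower semicontinuity.

A lower semicontinuous convex function is the supremum of its affine minorants. Choose one within one unit of $\kappa$ at $\bar\nu$. Because $\eta>0$ and $\sum_\tau\mu(\tau)\eta(\tau)=1$, it can be written as $\mu\mapsto\sum_\tau\mu(\tau)\eta(\tau)R(\tau)$. $\square$

### C.3 The helper

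Fix $0<\varepsilon<1/2$. The routine in Definition 4 need only depend on the set of states that can follow $\tau$. Finitely many routines therefore suffice. Their mean durations are bounded by some $\ell$ that does not depend on $n$. Assign an arbitrary routine to impossible transcripts.

Fix $n\ge2$ and take $\eta$ from Lemma C2(i). Drive $\mathtt{env}$ alternately by an $n$-round *episode* of $\eta$ and by the routine for the transcript just seen. The hidden states at the starts of episodes form a Markov chain on $\operatorname{supp}p_{Z_0}$.

Each transition law of this chain is bounded by $p_{Z_0}/(1-\varepsilon)$, so any two overlap. The chain thus has a unique stationary law $\bar p$, and $(1-\varepsilon)\bar p\le p_{Z_0}$. Let $\bar\nu$ be the $n$-round channel started from $\bar p$. Convexity gives $\kappa(\nu,\eta)\le\kappa(\bar\nu,\eta)+2\varepsilon nL$. Taking $R$ from Lemma C2(ii), we obtain
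$$E_{\bar\nu\eta}R\ge K_n-2-2\varepsilon nL.\tag{C1}$$

Put $\gamma=2L+2$ and choose an integer $r\ge\gamma+\max|R|$. The bypass consists of an $r$-bit *fee*, a $2r$-bit *prize* and a one-bit *flag*.

To *settle* an amount $x\in[-r,r]$, the helper checks that the fee is $0^r$. If it is not, the helper dies and emits uniform letters forever. If it is, the helper makes three changes:

- It replaces the fee by uniform bits.
- It replaces the prize by $0^{2r}$ with probability $(r+x)/(2r)$, and by uniform bits otherwise.
- It sets the flag to indicate whether the next round begins an episode.

On the main wire, the helper reads a percept and emits the action it wants played next. While alive it has a phase $\Phi\in\{0,\dots,n-1,\mathsf R\}$:

1. In phase $j\le n-2$, it records $S_j$, emits $A_{j+1}$ drawn from $\eta$, leaves the bypass unchanged, and enters phase $j+1$.
2. In phase $n-1$, it records $S_{n-1}$, settles $R(\tau)-\gamma$, emits the first action of the routine for $\tau$, and enters phase $\mathsf R$.
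3. In phase $\mathsf R$, it passes the percept to the routine and settles $-\gamma$. If the routine halts, it emits a fresh $A_0$ drawn from $\eta$ and enters phase $0$. Otherwise it emits the routine's next action.

The helper starts in phase $\mathsf R$. Its initial routine assumes a fixed first action $a^*$, reads the first percept, and continues with the routine for that one-round transcript. The helper has finitely many states.

### C.4 The helper is passive

Consider any agent facing $\mathtt h$ alone. By Lemma A1, assume stationarity on one recurrent class. A dead helper yields no work, so assume that it is always alive. The fee is then always paid.

Let $I,O$ be the helper's input and output in a round, $M$ the agent's memory, and $\Phi,\Phi'$ the phases before and after. Data processing and stationarity give $H(\Phi'|MO)\le H(\Phi|MI)$. Therefore
$$\begin{aligned}H(I|M)-H(O|M)&\le H(I\Phi|M)-H(O\Phi'|M)\\&\le H(I|M\Phi)-H(O|M\Phi)+H(\Phi|\Phi').\end{aligned}\tag{C2}$$
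The phases $0,\dots,n-1$ have a common probability $\pi$. Let $\pi_{\mathsf R}$ be the probability of $\mathsf R$. Only $\mathsf R$ has two predecessors, so $H(\Phi|\Phi')\le\pi_{\mathsf R}$.

In a settlement phase, the input has conditional entropy at most $L+2r+1$. The output has conditional entropy at least $r+(r-Ex)$, from the fresh bits in the fee and prize. Such a phase contributes at most $Ex+L+1$.

Now condition on the start of an episode. Let $Y_0$ be the agent's memory and the bypass output in the preceding round. Let $Y_{j+1}$ be its memory and the bypass input in phase $j$. Since $A_0$ is fresh, the agent is an implementation of some channel $\mu$, run against $\eta$. The phases $0,\dots,n-2$ contribute
$$\sum_{j=0}^{n-2}\big[H(S_j|Y_{j+1})-H(A_{j+1}|Y_{j+1})\big]\le L-\kappa(\mu,\eta)\le L-E_{\mu\eta}R.$$
Phase $n-1$ contributes at most $E_{\mu\eta}R-\gamma+L+1$. Hence (C2) is at most
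$$\pi(2L+1-\gamma)+\pi_{\mathsf R}(L+2-\gamma)\le0,$$
and $C(\mathtt h)=0$.

### C.5 Work from the cascade

Let the agent remember only the helper's phase, which it can follow using the flag. It begins with $a^*$ and then forwards each requested action. In settlement rounds it sends a zero fee and $2r+1$ fresh uniform bits. In other rounds it sends an all-zero bypass. The helper never dies, and $\mathtt{env}$ is driven as in Section C.3.

Given the starting time of an episode, its phases $j\le n-2$ yield $\sum_j[H(A_j)-H(A_{j+1})]\ge-L$.

In a settlement round, the action has entropy at least $2r+1$. The percept has entropy at most $L+r+(1+r-Ex)+1$, counting the main wire, fee, prize and flag. The round therefore yields at least $Ex-L-1$.

So an episode yields at least $ER-2\gamma$, and a round of a routine yields at least $-2\gamma$. Let $\bar\ell\le\ell$ be the stationary mean duration of a routine. The ergodic theorem for the chain of episodes and (C1) give
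$$C(\mathtt h\star\mathtt{env})\ge\frac{K_n-2-2\varepsilon nL-2\gamma(1+\ell)}{n+\bar\ell}.$$
Let $n\to\infty$ along a subsequence attaining $K$, and then let $\varepsilon\to0$. Together with part (i), this yields
$$K\le\sup_{\mathtt h\text{ passive}}C(\mathtt h\star\mathtt{env})\le C^{\rm ast}(\mathtt{env})\le\liminf_nK_n/n\le K.\qquad\square$$

## D. Finite-state implementations: proof of Theorem 3

Let $p^*$ be the stationary law of the hidden state under uniformly random actions. Let $\mathtt{env}^*$ be the model started from $p^*$, and put $K^*=K(\mathtt{env}^*)$. This environment is restorable, by routines that work from every hidden state. The passive helpers built for $\mathtt{env}^*$ therefore achieve the same rates with $\mathtt{env}$, and these rates approach $K^*$.

By Theorem 2(i), $K(\mathtt{env})\ge C^{\rm ast}(\mathtt{env})\ge K^*$. Lemma C1 also applies with any model of $\mathtt{env}$ as the implementation, and an agent model together with a helper is an agent model for $\mathtt{env}$. With Theorem 1, this shows that the right side of (3) is at least $K^*$.

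It remains to construct exact finite-state models whose cost per round, under every policy, is asymptotically at most $K^*$ plus an arbitrarily small amount.

By positivity, $\phi(s,z'|a,z)\ge\delta\,p^*(z')/|\mathcal A|$ for some $0<\delta<1$. Each round can thus be generated using an independent coin. With probability $\delta$ there is a *renewal*: the percept is uniform and the next state is drawn afresh from $p^*$. Otherwise the residual kernel is used.

Divide time into blocks of $n>2w$ rounds. At the start of a block, draw and store two times: the first renewal $u$ among its first $w$ rounds, and the last renewal $u'$ among its last $w$ rounds. Both exist except with probability at most $2(1-\delta)^w$.

When both exist, the coins strictly between them are unconditioned. The state after round $u$ is a fresh sample from $p^*$, and the state entering round $u'$ has no effect. The $m=u'-u-1$ intervening rounds can therefore be handed to an exact implementation of $\mathtt{env}^*$ with worst-case cost at most $K_m(\mathtt{env}^*)+1$. Run all other rounds with the given model, conditioning the coins on the stored times.

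With the position in the block included in its state, this is an exact finite-state model of $\mathtt{env}$. Given $(u,u')$, the inner implementation faces some policy. Every other round contributes at most $L$ to the second line of (1). Each block therefore costs at most
$$\max_{n-2w\le m\le n}K_m(\mathtt{env}^*)+1+2wL+2(1-\delta)^wnL.$$
Divide by $n$, let $n\to\infty$, and then let $w\to\infty$. Both $K(\mathtt{env})$ and the right side of (3) are at most $K^*$. $\square$
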